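# The exact efficiency of optimal taxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal taxes lead the selfish users of a network to a routing of minimum total latency. Once the taxes paid count towards the social cost, this routing need not be socially optimal. Karakostas and Kolliopoulos bounded the resulting coordination ratio, for users with arbitrary tax sensitivities, by $5/4$ for linear latencies and by a quantity that tends to $2$ for polynomials of growing degree.

We determine the worst-case ratio exactly for every family of differentiable nondecreasing latency functions that contains the constants and is closed under rescaling. We give a closed formula when $xl(x)$ is convex. The ratio is $(1+\sqrt2)/2$ for linear latencies, and it stays below $1.466$ for polynomials with nonnegative coefficients, whatever their degree. We also consider strictly increasing polynomials of this kind, of degree at most $n$, and sensitivities that differ by a factor of at most $q$. For small $\varepsilon$, taxing the total latency down to $1+\varepsilon$ times its minimum costs the users $\Theta(n(1+(q-1)/\varepsilon))$ times that minimum in the worst case.

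## 1 Introduction

In *selfish routing*, several classes of infinitesimal users travel through a directed network, each class between its own origin and destination. An edge $e$ carrying flow $f_e$ delays each of its users by $l_e(f_e)$. The users settle at a *traffic equilibrium*, where only cheapest paths carry flow [19]. The *total latency* $L(f)=\sum_e f_el_e(f_e)$ of an equilibrium generally exceeds the minimum, by a factor of up to $4/3$ for linear latencies [18].

The traditional remedy is to charge a tax $b_e$ on every edge. A user of class $i$ then evaluates a path $P$ by

$$\text{latency}(P)+a(i)\cdot\text{tax}(P),$$

where $a(i)>0$ is the tax sensitivity of the class. The users are *homogeneous* if all sensitivities are equal, and *heterogeneous* otherwise. Taxes are *optimal* if every equilibrium they induce minimizes $L$. For homogeneous users, marginal cost taxes serve this purpose [1]. For heterogeneous users, the existence of optimal taxes was established in [6] for one origin-destination pair and in [9, 13, 20] for several.

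Taxes are themselves a burden on the users [5]. Let $C(f)$ be the total disutility of a flow, that is, its latency together with the taxes as the users perceive them. Karakostas and Kolliopoulos [14] studied the *coordination ratio* [15] with respect to $C$. For latencies in a family $\mathcal L$, they proved that an equilibrium $f^*$ under optimal taxes satisfies

$$\frac{C(f^*)}{\min_g C(g)}\le 1+\beta(\mathcal L),$$

where $\beta(\mathcal L)$ is the parameter of Correa, Schulz and Stier-Moses [7]. Later work on disutility includes the bounds of Han and Yang [11] for second-best taxes with several user classes, and the flow-dependent latency increases of Christodoulou, Mehlhorn and Pyrga [4]. We know of no improvement of the bound of [14] for optimal taxes.

In Section 3 we replace $\beta(\mathcal L)$ by a parameter $\eta(\mathcal L)\le\beta(\mathcal L)$. We show that $1+\eta(\mathcal L)$ is the exact worst-case ratio whenever $\mathcal L$ consists of differentiable nondecreasing functions, contains the constants and is closed under rescaling. For polynomials of degree at most $n$ with nonnegative coefficients, the ratio is

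$$\max_{0\le t\le1}\ \frac{1+n(1-t)}{t^{n+1}+(n+1)(1-t)}.$$

The table compares this with the earlier bounds, to three decimals.

| degree $n$ | 1 | 2 | 3 | 4 | $n\to\infty$ |
|---|---|---|---|---|---|
| no taxes [17, 18] | 1.333 | 1.626 | 1.896 | 2.151 | $\infty$ |
| optimal taxes, bound of [14] | 1.250 | 1.385 | 1.472 | 1.535 | 2 |
| optimal taxes, exact value | **1.207** | **1.287** | **1.330** | **1.356** | **1.466** |

These values are approached on two parallel links with two user classes, and also on larger networks with a single class. For the broader families treated in [14], defined by $l(\lambda x)\ge\lambda^nl(x)$ for $\lambda\in[0,1]$, we obtain a strictly better upper bound for every $n$, assuming neither convexity nor differentiability. We do not compute the exact value for those families.

Our upper bound begins with the same equilibrium inequality as [7, 14]. The proof in [14] then uses the optimality of $f^*$ once, through $L(f^*)\le L(g)$. We compare $f^*$ with every flow on the segment from $f^*$ to $g$, and a duality argument shows that the best mixture of these comparisons loses nothing. Extracting worst-case instances by duality is an idea familiar from [2, 16]. Our two-link instance adapts the Pigou-type examples of Roughgarden [17].

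In Section 4 we compare $C(f^*)$ with the minimum total latency $C_{OPT}$. For homogeneous users and polynomials of degree $n$, marginal cost taxes give $C(f^*)\le(n+1)C_{OPT}$ [14]. The heterogeneous case was left open there. The size of optimal taxes has been bounded in [6, 8, 9], and it is known that sufficiently large flow-dependent taxes make heterogeneous users route almost optimally [3, 10]. We determine, up to constant factors, the disutility that near-optimal routing requires. For strictly increasing polynomials of degree at most $n$ with nonnegative coefficients, sensitivities within a factor $q$, and $0<\varepsilon\le1/168$, the worst-case cost of enforcing total latency at most $(1+\varepsilon)C_{OPT}$ is

$$\Theta\Big(n\Big(1+\frac{q-1}{\varepsilon}\Big)\Big)\cdot C_{OPT}.$$

## 2 The model

Let $G=(V,E)$ be a directed network, with parallel edges allowed. Class $i\in\{1,\dots,k\}$ has demand $d_i>0$, sensitivity $a(i)>0$, and the nonempty set $\mathcal P_i$ of simple paths from its origin to its destination. Paths of different classes are regarded as distinct. The set of *feasible* flows is

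$$K:=\Big\{f\ge0:\ \sum_{P\in\mathcal P_i}f_P=d_i\ \ \forall i\Big\},$$

and $f_e:=\sum_{P\ni e}f_P$.

Every latency function $l:\mathbb R_+\to\mathbb R_+$ is continuous and nondecreasing. We write $c(x):=xl(x)$, so that $L(f)=\sum_ec_e(f_e)$, and we put $C_{OPT}:=\min_{f\in K}L(f)$. As in [17], $l$ is *standard* if it is differentiable and $c$ is convex. With standard latencies $L$ is convex, so a flow minimizes $L$ if it uses only paths of least marginal cost $\sum_{e\in P}c_e'(f_e)$.

A family $\mathcal L$ *contains the constants* if it contains every nonnegative constant function. It is *closed under rescaling* if $l\in\mathcal L$ implies that $x\mapsto\kappa\, l(\lambda x)$ is in $\mathcal L$ for all $\kappa,\lambda>0$.

Given taxes $b\in\mathbb R_+^E$, the cost of a path $P\in\mathcal P_i$ and the cost of a flow are

$$T_P(f):=\sum_{e\in P}\big(l_e(f_e)+a(i)b_e\big),\qquad C(f):=\langle T(f),f\rangle .$$

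Note that $C(f)\ge L(f)$. A flow $f^*\in K$ is an *equilibrium* if every class uses only its cheapest paths or, equivalently, if

$$\langle T(f^*),g-f^*\rangle\ge0\qquad\forall g\in K. \tag{1}$$

**Definition 1.** *The taxes $b$ are* optimal *if every equilibrium for $b$ minimizes $L$. The* coordination ratio $\rho(\mathcal L)$ *is the supremum of $C(f^*)/C(g)$ over all instances with latencies in $\mathcal L$, all optimal taxes, all equilibria $f^*$ and all $g\in K$. Here $0/0:=1$.*

We will need the following well-known uniqueness property.

**Lemma 1.** *If $f$ and $g$ are equilibria for the same taxes, then $l_e(f_e)=l_e(g_e)$ for all $e$, and $C(f)=C(g)$.*

*Proof.* Add the inequalities (1) for $f$ and for $g$. The taxes cancel, and we get $\sum_e(l_e(f_e)-l_e(g_e))(f_e-g_e)\le0$. Each term is nonnegative, so each is zero, and the latencies agree. Hence $T(f)=T(g)$, and both costs equal $\sum_id_i\min_{P\in\mathcal P_i}T_P(f)$. ∎

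## 3 Determining the coordination ratio

For a latency function $l$ and $u,v\ge0$, put

$$N(l,u,v):=v\,\big(l(u)-l(v)\big).$$

The parameter $\beta(\mathcal L)\in[0,1]$ of [7] is the least $\beta\ge 0$ such that $N(l,u,v)\le\beta\,c(u)$ for all $l\in\mathcal L$ and $u,v\ge0$. The result that we improve is the following.

**Theorem 1.** (Theorem 2 in [14]) *Let the latencies be continuous, strictly increasing members of $\mathcal L$, and let $f^*$ be an equilibrium under the optimal taxes of [13]. Then $C(f^*)\le(1+\beta(\mathcal L))\,C(g)$ for all $g\in K$.*

To compare $f^*$ with all the flows between $f^*$ and $g$, we use the difference quotients

$$M_s(l,u,v):=\frac{c(u+s(v-u))-c(u)}{s},\qquad 0<s\le1 .$$

If $l$ is differentiable we also set $M_0(l,u,v):=(v-u)c'(u)$, which makes $s\mapsto M_s$ continuous on $[0,1]$.

**Definition 2.** *A number $\eta\ge0$ is* admissible *for $\mathcal L$ if there is a finite nonnegative Borel measure $\mu$ on $[0,1]$ such that*

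$$N(l,u,v)+\int M_s(l,u,v)\,d\mu(s)\ \le\ \eta\,c(v)\qquad\forall l\in\mathcal L,\ \forall u,v\ge0. \tag{2}$$

*If some member of $\mathcal L$ is not differentiable, $\mu$ must vanish on a neighborhood of $0$. The infimum of the admissible numbers is denoted by $\eta(\mathcal L)$.*

When $\mu$ is a point mass $\eta$ at $s=1$, inequality (2) reads $N\le\eta\,c(u)$. Hence $\eta(\mathcal L)\le\beta(\mathcal L)$, and Theorem 1 corresponds to this one choice of $\mu$.

**Theorem 2.** *Let $\mathcal L$ be a family of latency functions.*

1. *For all optimal taxes, every equilibrium $f^*$ and every $g\in K$,*
$$C(f^*)\le C(g)+\eta(\mathcal L)\,L(g).$$
*In particular, $\rho(\mathcal L)\le1+\eta(\mathcal L)$.*
2. *If $\mathcal L$ consists of differentiable functions, contains the constants and is closed under rescaling, then $\rho(\mathcal L)=1+\eta(\mathcal L)$. This remains true if only homogeneous users are allowed.*

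*Proof.* *Part 1.* The tax terms of $T$ do not depend on the flow, so

$$\langle T(f^*),g\rangle=C(g)+\sum_eN(l_e,f_e^*,g_e). \tag{3}$$

By (1), the left-hand side is at least $C(f^*)$. Since $f^*$ minimizes $L$ and $K$ is convex,

$$\sum_eM_s(l_e,f^*_e,g_e)=\frac{L(f^*+s(g-f^*))-L(f^*)}{s}\ge0\qquad(0<s\le1).$$

In the differentiable case the sum is nonnegative at $s=0$ too, by continuity. For admissible $\eta$, summing (2) over the edges therefore gives $\sum_eN(l_e,f^*_e,g_e)\le\eta L(g)$. Part 1 follows from (3).

*Part 2.* There is nothing to prove if $\eta(\mathcal L)=0$. Otherwise fix $0\le\eta<\eta(\mathcal L)$. We construct an instance whose ratio exceeds $1+\eta$.

Let $\mathcal C$ be the Banach space of continuous functions on $[0,1]$. To each triple $(l,u,v)$ associate the point

$$\big(N(l,u,v)-\eta\,c(v),\ \ s\mapsto M_s(l,u,v)\big)\in\mathbb R\times\mathcal C .$$

Let $X$ be the convex cone generated by these points. Let $U$ be the open convex set of pairs $(y,\varphi)$ with $y>0$ and $\min\varphi>0$.

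Suppose that $X\cap U=\emptyset$. By the Hahn–Banach theorem, some continuous linear functional is nonpositive on $X$ and positive on $U$. By the Riesz representation theorem it has the form $\lambda y+\int\varphi\,d\mu$, with $\lambda\ge0$ and $\mu\ge0$ not both zero. The triple with $l\equiv1$, $u=0$, $v=1$ gives the point $(-\eta,1)$, so $\mu([0,1])\le\lambda\eta$. Thus $\lambda>0$, and $\mu/\lambda$ satisfies (2). This contradicts $\eta<\eta(\mathcal L)$.

Hence a finite combination of triples $(l_j,u_j,v_j)$, with weights $\kappa_j>0$, lies in $U$. Triples with $u_j=v_j$ have $N=0$ and $M_s=0$, and can be discarded. For the others let $\lambda_j:=|u_j-v_j|$, and replace the triple by

$$\big(x\mapsto\kappa_j\lambda_jl_j(\lambda_jx),\ \ u_j/\lambda_j,\ \ v_j/\lambda_j\big).$$

This multiplies $N$, $c(v)$ and $M_s$ by $\kappa_j$. We may therefore assume that $|u_j-v_j|=1$ for all $j$, and that

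$$N:=\sum_jN(l_j,u_j,v_j)>\eta\sum_jc_j(v_j),\qquad\sum_jM_s(l_j,u_j,v_j)>0\quad\forall s\in[0,1]. \tag{4}$$

The network consists of two internally disjoint paths $P$ and $Q$ with common endpoints. Each begins with an edge of latency zero. Every triple contributes one further edge, with latency $l_j$, which lies on $P$ if $v_j<u_j$ and on $Q$ otherwise. If $\min\{u_j,v_j\}>0$, a class with this demand travels from the tail of that edge to its head; it has no other path. A last class, of demand $1$, chooses between $P$ and $Q$. All sensitivities are $1$.

The feasible flows are the flows $h^s$, $s\in[0,1]$, where $s$ is the amount the last class sends along $Q$. Edge $j$ then carries $u_j+s(v_j-u_j)$. By (4), $f^*:=h^0$ is the only minimizer of $L$. Put $g:=h^1$, and let

$$\Delta:=\sum_j(v_j-u_j)\,l_j(u_j)$$

be the amount by which the latency of $Q$ exceeds that of $P$ under $f^*$. Then $L(g)=L(f^*)+\Delta-N$, so $\Delta>N$.

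Choose $0<\varepsilon<N-\eta L(g)$, which is possible by (4). Place the tax $\Delta-\varepsilon>0$ on the first edge of $P$, and no tax elsewhere. Under $f^*$ the path $P$ is strictly cheaper than $Q$, and this remains so under every $h^s$ because the latencies are nondecreasing. Thus $f^*$ is the only equilibrium, and the taxes are optimal. The flow $g$ pays no tax, so

$$C(f^*)=L(f^*)+\Delta-\varepsilon=L(g)+N-\varepsilon>(1+\eta)\,C(g). \qquad ∎$$

For standard functions the best measure is a point mass at $s=0$, the opposite end from the one used in [14]. This gives a closed formula, for which closure under rescaling is not needed.

**Theorem 3.** *Let $\mathcal L$ be a family of standard functions that contains the constants. Then $\rho(\mathcal L)=1+\eta(\mathcal L)$, and*

$$\eta(\mathcal L)=\sup_{l\in\mathcal L}\ \sup_{0\le v<u}\ \frac{v\,(l(u)-l(v))}{v\,l(v)+(u-v)\,\big(l(u)+u\,l'(u)\big)}, \tag{5}$$

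*where a fraction with numerator $0$ counts as $0$. The ratio is approached on two parallel links with two user classes.*

*Proof.* Let $\hat\eta$ be the right-hand side of (5). Convexity of $c$ gives

$$c(v)+(u-v)c'(u)\ge c(u)\ge0\qquad\forall u,v\ge0, \tag{6}$$

so $\hat\eta\le\beta(\mathcal L)$. With a point mass $\hat\eta$ at $s=0$, inequality (2) reads

$$N(l,u,v)\le\hat\eta\,\big(c(v)+(u-v)c'(u)\big).$$

This holds by (6) when $N\le0$. When $N>0$ we have $v<u$, and it holds by the definition of $\hat\eta$. Hence $\rho(\mathcal L)\le1+\eta(\mathcal L)\le1+\hat\eta$.

For the lower bound, fix $l\in\mathcal L$ and $0<v<u$ with $N:=N(l,u,v)>0$. The first inequality in (6) can be rewritten as $N\le(u-v)\,u\,l'(u)$, so $l'(u)>0$.

Take two parallel links. The first has latency $l$ and tax $u\,l'(u)$. The second has constant latency $c'(u)$ and no tax. For $0<\varepsilon<1$, class 1 has demand $v$ and sensitivity $\varepsilon$, and class 2 has demand $u-v+\varepsilon$ and sensitivity $1$.

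Let $f^*$ send $\varepsilon$ units of class 2 along the second link and everything else along the first. The marginal costs of the links are equal, so $f^*$ minimizes $L$. Class 1 prefers the first link and class 2 is indifferent, so $f^*$ is an equilibrium. By Lemma 1 and $l'(u)>0$, every equilibrium has the same link flows. The taxes are therefore optimal.

Let $g$ send class 1 along the first link and class 2 along the second. It uses only paths that are cheapest under $T(f^*)$, so (3) gives $C(f^*)=C(g)+N$. Moreover,

$$C(g)=c(v)+\varepsilon vu\,l'(u)+(u-v+\varepsilon)\,c'(u).$$

As $\varepsilon\to0$, the ratio $C(f^*)/C(g)$ tends to $1$ plus the fraction in (5). Thus $\rho(\mathcal L)\ge1+\hat\eta$. ∎

The taxes in this instance are not artificially high. If $c$ is strictly convex, the optimal link flows are unique, and nobody would use the second link at those flows if the first were taxed less than $u\,l'(u)$. So these are the smallest optimal taxes.

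**Corollary 1.** *For polynomials of degree at most $n\ge1$ with nonnegative coefficients, the coordination ratio is*

$$\rho_n=\max_{0\le t\le1}\frac{1+n(1-t)}{t^{n+1}+(n+1)(1-t)} .$$

*We have $\rho_1=(1+\sqrt2)/2$, and $\rho_n$ increases to $1+1/(1+\sigma^*)<1.466$, where $\sigma^*=1.14619\ldots$ is the positive root of $e^\sigma=2+\sigma$. The value $\rho_n$ is unchanged if only strictly increasing polynomials are allowed.*

*Proof.* The numerator and the denominator in (5) are nonnegative and linear in $l$, so it suffices to consider monomials. Constants contribute $0$. For $l(x)=x^j$ and $t=v/u$, one plus the fraction in (5) equals

$$\frac{1+j(1-t)}{t^{j+1}+(j+1)(1-t)}=\frac1{1-\gamma},\qquad\text{where}\quad\gamma=\frac{t(1-t^j)}{1+j(1-t)} .$$

For $j=1$, the maximum of $\gamma$ is $3-2\sqrt2$, attained at $t=2-\sqrt2$. This gives $\rho_1$. In general, substituting $t=e^{-\sigma/j}$ yields

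$$\gamma=\frac{1-e^{-\sigma}}{1+(j+1)(e^{\sigma/j}-1)} .$$

For fixed $\sigma>0$, the product $(1+1/j)\cdot j(e^{\sigma/j}-1)$ decreases to $\sigma$ as $j$ grows. So $j=n$ is the worst degree, and $\max\gamma$ increases to

$$\max_{\sigma>0}\frac{1-e^{-\sigma}}{1+\sigma}=\frac1{2+\sigma^*}.$$

For the last claim, use the two-link instance with $l(x)=x^n$ and small $\varepsilon$. Give the second link the latency $c'(u)+\varepsilon(x-2\varepsilon)$, and lower the tax on the first link by $\varepsilon^2$. The flow $f^*$ is still optimal and still an equilibrium, and the ratio has the same limit as $\varepsilon\to0$. ∎

The drop of the limit from $2$ to $1.466$ depends on the latencies being polynomials. For $l(x)=\max\{0,x-t\}^{1+\varepsilon}$, $u=1$ and $v=t$, the fraction in (5) is $t/(2+\varepsilon-t)$. So the constant $2$ is exact for the family of all differentiable convex latencies.

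The instances so far use several user classes. One class is enough if the network may be larger.

**Theorem 4.** *Let $\mathcal L$ be a family of standard functions that contains the constants and is closed under rescaling. Then $\rho(\mathcal L)$ is approached by acyclic networks with a single user class.*

*Proof.* Fix a triple $(l,u,v)$ with $N>0$. Rescaling leaves the fraction in (5) unchanged, so assume $u=l(u)=1$. Write $t:=v$ and $\sigma:=l'(1)$; as before, $\sigma>0$. By continuity we may assume that $z:=(1-t)/t$ equals $r/p$ for positive integers $p,r$.

The nodes are the pairs $(i,j)$ with $0\le i\le p$ and $0\le j\le r$. One unit of flow, of sensitivity $1$, travels from $(0,0)$ to $(p,r)$. There are three kinds of edges:

- *main* edges $e_{ij}$ from $(i-1,j)$ to $(i,j)$, untaxed, with latencies given below;
- *return* edges from $(i,j)$ to $(i-1,j+1)$, with latency $0$ and tax $\sigma$;
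- *bypass* edges from $(i,j)$ to $(i,j+1)$, untaxed, with constant latency $1+\sigma$.

The network is acyclic because $i+2j$ increases along every edge.

We describe flows as random paths. For $f^*$, take $\theta$ uniform in $[0,1)$ and let $D_i:=\lfloor iz+\theta\rfloor$, so that $D_0=0$ and $D_p=r$. The path goes from $(i-1,D_{i-1})$ to $(i,D_i)$ through the edges $e_{ij}$ with $D_{i-1}\le j\le D_i$, joined by return edges. It uses $e_{ij}$ exactly when $(i-1)z<j+1-\theta\le iz+1$. Therefore

$$f^*_{e_{ij}}=\text{length of }\ [j,j+1]\cap[(i-1)z,\ iz+1]. \tag{7}$$

Delete the main edges with $f^*_e=0$, and give every other main edge the latency $l(x/f_e^*)$.

Under $f^*$, main, return and bypass edges have costs $1$, $\sigma$ and $1+\sigma$. These are the increments of $i+(1+\sigma)j$. So all paths cost $p+(1+\sigma)r$, and $f^*$ is an equilibrium.

The marginal costs of the three kinds of edges are $1+\sigma$, $0$ and $1+\sigma$. These are the increments of $(1+\sigma)(i+j)$. So all paths have the same marginal cost, and $f^*$ minimizes $L$.

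By Lemma 1 and $\sigma>0$, any other equilibrium $f$ agrees with $f^*$ on the main edges. On the remaining edges $c_e$ is linear. Hence $L(f)-L(f^*)=\sum_ec_e'(f_e^*)(f_e-f^*_e)=0$, and the taxes are optimal.

For $g$, take $\omega$ uniform in $[0,1+z)$ and let $j_i:=\lfloor(i-1)z+\omega\rfloor$. Then $0\le j_1\le\dots\le j_p\le r$. The path uses the $p$ main edges $e_{i,j_i}$ and $r$ bypass edges, and pays no tax. Comparing with (7), we find $g_e=f_e^*/(1+z)=tf_e^*$ on every main edge. Consequently

$$\frac{C(f^*)}{C(g)}=\frac{p+(1+\sigma)r}{p\,l(t)+(1+\sigma)r}=1+\frac{t(1-l(t))}{t\,l(t)+(1-t)(1+\sigma)} .$$

The last fraction is the one in (5), and Theorem 3 completes the proof. ∎

Corollaries 1 and 2 of [14] concern the families

$$\mathcal L_n:=\{l:\ l(\lambda x)\ge\lambda^nl(x)\ \ \forall\lambda\in[0,1],\ \forall x\ge0\},$$

whose members need not be standard. The bound given there is $1+\beta_n$, where $\beta_n=n/(n+1)^{1+1/n}$ is the maximum of $\psi(t):=t(1-t^n)$ on $[0,1]$. A point mass inside the interval improves on it.

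**Corollary 2.** *For every real $n>0$ we have $\rho(\mathcal L_n)<1+\beta_n$. Moreover, $\rho(\mathcal L_1)\le\sqrt{3/2}<1.225$.*

*Proof.* Fix $s\in(0,1)$, write $w(t):=1-s(1-t)$, and define

$$\gamma:=\max_{0\le t\le1}\ \max\Big\{\frac{\psi(t)}{1+\psi(w(t))/s},\ \ \frac{(1-s)\,\psi(t)}{1-st}\Big\}. \tag{8}$$

We claim that if $\gamma\le s$, then $\eta:=\gamma/(1-\gamma)$ is admissible, with a point mass $\eta$ at $s$. Theorem 2 then gives $\rho(\mathcal L_n)\le1/(1-\gamma)$.

For a triple $(l,u,v)$ put $w:=u+s(v-u)$ and $D:=w(l(u)-l(w))/s$. Then $c(v)-M_s=c(u)+D-N$, so (2) is equivalent to

$$N\le\gamma\,(c(u)+D). \tag{9}$$

If $v\ge u$, monotonicity gives $N\le sD\le0$. Hence $N\le\gamma D$, and (9) holds.

If $v<u$, then $D\ge0$, so we may assume $N>0$ and rescale to $u=l(u)=1$. Put $t:=v$, $y:=l(t)$ and $\tau:=t/w$. Then $w=w(t)=(1-s)/(1-s\tau)$. The definition of $\mathcal L_n$ gives $y\ge t^n$ and $l(w)\le y/\tau^n$. There are two cases.

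- If $y\ge\tau^n$, then $N=t(1-y)\le w\,\psi(\tau)\le\gamma$ by the second term of (8).
- If $t^n\le y\le\tau^n$, it suffices to show that $t(1-y)\le\gamma\big(1+w(1-y/\tau^n)/s\big)$. Both sides are affine in $y$. The inequality holds at $y=\tau^n$ by the previous case, and at $y=t^n$ by the first term of (8).

This proves the claim.

The function $\psi(x)/(1-x)=(1-x^{n+1})/(1-x)-1$ is strictly increasing on $[0,1)$, because $x^{n+1}$ is strictly convex. For $0<t<1$ we have $w(t)>t$, and so

$$\frac{\psi(w(t))}{s}=(1-t)\,\frac{\psi(w(t))}{1-w(t)}>\psi(t).$$

The first term of (8) is therefore less than $\beta_n/(1+\beta_n)$ for every $t\in[0,1]$, and by compactness so is its maximum. The second term is at most $(1-s)\max\{n,1\}$, since $\psi(t)\le\max\{n,1\}(1-t)$. For $s$ close to $1$ we get $\gamma<\beta_n/(1+\beta_n)<s$, whence $1/(1-\gamma)<1+\beta_n$.

For $n=1$ take $s=1/2$. The two terms of (8) are $2t(1-t)/(3-t^2)$ and $t(1-t)/(2-t)$. Their maxima are $1-\sqrt{2/3}$ and $3-2\sqrt2$, and the first is the larger. Thus $1/(1-\gamma)=\sqrt{3/2}$. ∎

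## 4 Comparison to the untaxed optimum

A small coordination ratio does not by itself limit the taxes, since they appear in both the numerator and the denominator. We now measure $C(f^*)$ against $C_{OPT}$, and we allow the total latency to exceed its minimum slightly. Throughout, $q\ge1$ is an upper bound on $\max_ia(i)/\min_ia(i)$.

For the upper bound we take amplified marginal cost taxes, of the form used by Brown and Marden [3] and by Ferguson, Brown and Marden [10], and freeze them at an equilibrium.

**Theorem 5.** *Let the latencies be strictly increasing and standard, with $x\,l_e'(x)\le n\,l_e(x)$ for all $e$ and $x$. For every $\varepsilon>0$ there are taxes under which every equilibrium $f^*$ satisfies $L(f^*)\le(1+\varepsilon)C_{OPT}$ and*

$$\frac{C(f^*)}{C_{OPT}}\le(1+\varepsilon)(n+1)\max\Big\{1,\ (q-1)\Big(1+\frac2\varepsilon\Big)\Big\}.$$

*Proof.* Choose the unit of money so that $\max_ia(i)=1$. Then $1\le1/a(i)\le q$. Put $\theta:=\varepsilon/(2+\varepsilon)$ and $\kappa:=\max\{1,(q-1)/\theta\}$. For $P\in\mathcal P_i$ define

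$$F_P(f):=\sum_{e\in P}\Big(\kappa\,c_e'(f_e)+\Big(\frac1{a(i)}-1\Big)l_e(f_e)\Big).$$

A differentiable convex function has a continuous derivative, so $F$ is continuous. Every continuous map on a nonempty compact convex subset of Euclidean space admits a solution of its variational inequality [12]. Hence there is $f\in K$ with $\langle F(f),g-f\rangle\ge0$ for all $g\in K$.

Set $b_e:=\kappa\,c'_e(f_e)-l_e(f_e)\ge0$. Then $T_P(f)=a(i)F_P(f)$ for $P\in\mathcal P_i$, so $f$ is an equilibrium for $b$. By Lemma 1 and strict monotonicity, all equilibria have the same values of $L$ and $C$ as $f$.

Let $\hat f$ minimize $L$. Convexity and the variational inequality give

$$\kappa\big(L(f)-L(\hat f)\big)\le\kappa\sum_ec_e'(f_e)(f_e-\hat f_e)\le(q-1)\sum_e\hat f_e\,l_e(f_e).$$

Since $\hat f_el_e(f_e)\le\max\{c_e(f_e),c_e(\hat f_e)\}$, the right-hand side is at most $\kappa\theta\,(L(f)+L(\hat f))$. Therefore

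$$L(f)\le\frac{1+\theta}{1-\theta}\,C_{OPT}=(1+\varepsilon)\,C_{OPT}.$$

Finally, all sensitivities are at most $1$, so

$$C(f)\le\sum_ef_e\big(l_e(f_e)+b_e\big)=\kappa\sum_ef_e\,c_e'(f_e)\le\kappa(n+1)L(f). \qquad ∎$$

For $q=1$ the taxes constructed above do not depend on $\varepsilon$, and we recover the bound $n+1$ of [14]. For small $\varepsilon$, the dependence on all three parameters is best possible up to a constant factor.

**Theorem 6.** *Let $n\ge1$ be an integer, $q\ge1$ and $0<\varepsilon\le1/168$. There is an instance on at most three nodes, with sensitivities in $\{1,q\}$ and strictly increasing polynomial latencies of degree at most $n$ with nonnegative coefficients, that has the following property. Under any taxes, every equilibrium $f^*$ with $L(f^*)\le(1+\varepsilon)C_{OPT}$ satisfies*

$$\frac{C(f^*)}{C_{OPT}}\ge(n+1)\max\Big\{\frac14,\ \frac{q-1}{1176\,\varepsilon}\Big\}.$$

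*Proof.* We give one instance for each term of the maximum.

For the first term, a single class of demand $1+1/n$ uses two parallel links with latencies $x^n$ and $n+1+x/4$. Sending one unit along the first link shows that $C_{OPT}\le9/4+1/n\le13/4$. Sending everything along the first link gives total latency

$$(1+1/n)^{n+1}\ge5/2+1/n>(1+\varepsilon)C_{OPT}.$$

So $f^*$ uses the second link, and every user has cost at least $n+1$. Hence $C(f^*)/C_{OPT}\ge(n+1)/4$.

For the second term, let $\delta:=42\varepsilon/(n+1)\le1/8$. The network has nodes $1,2,3$, and four edges with latencies

$$l_{13}(x)=2x,\qquad l_{23}(x)=x+2,\qquad l_{12}(x)=l_{21}(x)=\delta(\delta x)^n .$$

Class 1 sends one unit from node 1 to node 3 and has sensitivity $q$. Class 2 sends one unit from node 2 to node 3 and has sensitivity $1$. Two more classes, each of demand $1/\delta$ and sensitivity $q$, travel from 1 to 2 and from 2 to 1. Each of these two has only one path.

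For $i=1,2$ let $\alpha_i$ be the flow of class $i$ on its two-edge path, and put $z:=\alpha_2-\alpha_1$. Then

$$L=5+3z^2+(1+\delta\alpha_1)^{n+1}+(1+\delta\alpha_2)^{n+1}\ \ge\ 7+42\varepsilon(\alpha_1+\alpha_2).$$

Thus $C_{OPT}=7$, and $f^*$ has $\alpha_1+\alpha_2\le1/6$. It follows that under $f^*$:

- classes 1 and 2 both use their direct edges;
- the latency of edge $23$ exceeds that of edge $13$ by $\Delta=1-3z\ge1/2$;
- edges $12$ and $21$ have latency at most $\delta(1+\delta/6)^n\le\delta e^{7\varepsilon}\le2\delta$.

The equilibrium conditions of classes 1 and 2 now give

$$q(b_{13}-b_{23})\le\Delta+2\delta+q\,b_{12},\qquad b_{13}-b_{23}\ge\Delta-2\delta-b_{21}.$$

Together they imply $q(b_{12}+b_{21})\ge(q-1)/2-2(q+1)\delta$. The last two classes incur tax disutility $q(b_{12}+b_{21})/\delta$. Hence

$$C(f^*)\ge7+\frac{q-1}{2\delta}-2(q+1)=3+(q-1)\Big(\frac1{2\delta}-2\Big)\ge\frac{q-1}{4\delta}.$$

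Dividing by $C_{OPT}=7$ gives the second term. ∎

Optimal taxes meet the latency requirement of Theorem 6 for every $\varepsilon$. So for any fixed $q>1$, their cost $C(f^*)/C_{OPT}$ is unbounded over three-node networks with linear latencies. By Corollary 1, the coordination ratio on those same networks never exceeds $(1+\sqrt2)/2$.

## References

1. M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.
2. V. Bilò. A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. *Theory of Computing Systems*, 62:1288–1317, 2018.
3. P. N. Brown and J. R. Marden. Optimal mechanisms for robust coordination in congestion games. In *Proc. IEEE CDC*, pages 2283–2288, 2015.
4. G. Christodoulou, K. Mehlhorn, and E. Pyrga. Improving the price of anarchy for selfish routing via coordination mechanisms. arXiv:1202.2877, 2012.
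5. R. Cole, Y. Dodis, and T. Roughgarden. How much can taxes help selfish routing? In *Proc. 4th ACM EC*, pages 98–107, 2003.
6. R. Cole, Y. Dodis, and T. Roughgarden. Pricing network edges for heterogeneous selfish users. In *Proc. 35th STOC*, pages 521–530, 2003.
7. J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. Selfish routing in capacitated networks. *Mathematics of Operations Research*, 29:961–976, 2004.
8. L. Fleischer. Linear tolls suffice: new bounds and algorithms for tolls in single source networks. *Theoretical Computer Science*, 348:217–225, 2005.
9. L. Fleischer, K. Jain, and M. Mahdian. Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games. In *Proc. 45th FOCS*, pages 277–285, 2004.
10. B. L. Ferguson, P. N. Brown, and J. R. Marden. The effectiveness of subsidies and tolls in congestion games. arXiv:2102.09655, 2021.
11. D. Han and H. Yang. The multi-class, multi-criterion traffic equilibrium and the efficiency of congestion pricing. *Transportation Research Part E*, 44:753–773, 2008.
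12. P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115:271–310, 1966.
13. G. Karakostas and S. G. Kolliopoulos. Edge pricing of multicommodity networks for heterogeneous selfish users. In *Proc. 45th FOCS*, pages 268–276, 2004.
14. G. Karakostas and S. G. Kolliopoulos. The efficiency of optimal taxes. In *Proc. 1st Workshop on Combinatorial and Algorithmic Aspects of Networking*, 2004.
15. E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. In *Proc. 16th STACS*, pages 404–413, 1999.
16. U. Nadav and T. Roughgarden. The limits of smoothness: a primal-dual framework for price of anarchy bounds. In *Proc. 6th WINE*, 2010.
17. T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 67:341–364, 2003.
18. T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 49:236–259, 2002.
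19. J. G. Wardrop. Some theoretical aspects of road traffic research. *Proc. Inst. Civil Engineers, Part II*, 1:325–378, 1952.
20. H. Yang and H.-J. Huang. The multi-class, multi-criteria traffic network equilibrium and systems optimum problem. *Transportation Research Part B*, 38:1–15, 2004.
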